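# Learning the Transform in Tensor SVD for Disordered Slices: A Near-Optimal Polynomial-Time Algorithm for Zero-Padded Gaussian Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learnable unitary transforms have been proposed to keep the tensor singular value decomposition (t-SVD) effective when the slices of a tensor are disordered or unrelated. We study how small a tubal rank can be learned efficiently in the extreme case of an $n\times n\times N$ tensor with independent slices. For isotropic sub-Gaussian slices with a density and $N\ge n^2$, the best square unitary transform gives rank $\Theta(\lceil n^3/N\rceil)$, and this order is attained in polynomial time. Our main result concerns Gaussian tensors with $N\ge n^2\log^{11}n$, where also $N=o(n^3)$ in the real case. After padding with $O(N\log^3n)$ zero slices, a polynomial-time algorithm in exact arithmetic finds, with high probability, a transform of rank at most $\lceil(1+\varepsilon)n^3/(12N)\rceil$. When $N=o(n^3)$ and $\varepsilon$ is small, this is within $7.3\%$ of the optimum over all padded unitary transforms, and about a third of the lower bound for square ones. For complex rank one, the constant $12$ is optimal among slice samplers making $o(n^{1/4})$ adaptive contraction queries. The algorithm also finds separable decompositions of random induced quantum states once the environment dimension exceeds $(1+\varepsilon)n^3/12$.

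## 1 Introduction

Methods based on the t-SVD apply a transform along one mode of a tensor and exploit the low rank of the resulting slices. For a fixed transform, their recovery theory is well developed [2, 3]. Their performance, however, depends on the order and smoothness of the slices [4]. This has led to data-dependent transforms [5]. In particular, Zheng et al. [1] replace a learnable slice permutation by a learnable unitary matrix, and report large gains on shuffled image collections and on unrelated scenes. Their model raises two questions: (i) how low a rank can a learned transform produce when the slices are unrelated, and (ii) can such a transform be found efficiently?

For the first question, take a Gaussian tensor. Every fixed invertible transform leaves it with full rank $n$ almost surely, even after the best slice permutation. For a learned transform with zero padding, the optimal rank is the *Schmidt number* of the empirical slice covariance [6, 7]. Rank one corresponds to *separability* of a random induced quantum state. Aubrun, Szarek and Ye [8] located the separability threshold between $cn^3$ and $Cn^3\log^2n$, and the geometry for higher Schmidt numbers was studied in [9]. These arguments do not produce a transform or control the amount of padding.

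For the second question, the analysis in [1] gives conditional convergence to a KKT point, without a bound on the rank reached. The separable ball of Gurvits and Barnum [10] contains these states only when $N$ is of order $n^4$ or larger. The recent polynomial-time separability test [11] has constant Euclidean accuracy, whereas these states lie within $o(1)$ of the maximally mixed state.

Our contributions are as follows.

- For independent isotropic sub-Gaussian slices with a density and $N\ge n^2$, we determine the order of the learned rank under square transforms, and attain it deterministically (Theorem 1).
- For Gaussian tensors in the range stated in the abstract, we learn a padded transform of rank at most $\lceil(1+\varepsilon)n^3/(12N)\rceil$ in polynomial time (Theorem 2). The main new step shows that the *average* of many runs of a first-order optimizer reproduces its whole input matrix, accurately enough for an exact correction.
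- For Gaussian tensors with $N/n^2\to\infty$, we show that no amount of computation or padding improves $12$ beyond $8\log5<12.876$. For complex rank one, first-order samplers with $o(n^{1/4})$ queries cannot improve it at all (Theorem 3).

Several ingredients come from earlier work. Our sampler is a matrix version of the incremental spin glass algorithms of Subag [12] and El Alaoui, Montanari and Sellke [13]. The constant $12=4(\sqrt3)^2$ reflects the algorithmic threshold $\sqrt3$ of the spherical $4$-spin model [12, 14]. The correction combines diagonal dominance [15] with an observation from [10]. The spectral comparison of Wishart and Wigner matrices follows [8].

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $\mathbb F,\ \beta$ | $\mathbb R$ with $\beta=1$, or $\mathbb C$ with $\beta=2$; over $\mathbb R$, unitary means orthogonal |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F,\ \lVert\cdot\rVert_*$ | operator, Frobenius and nuclear norms |
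| $L'L^\dagger$ | the $n^2\times n^2$ outer product of $L',L\in\mathbb F^{n\times n}$, viewed as vectors in $\mathbb F^n\otimes\mathbb F^n$ |
| $\mathbb H$ | self-adjoint matrices on $\mathbb F^n\otimes\mathbb F^n$, with $\langle Z,Z'\rangle=\operatorname{tr}ZZ'$ |
| $\mathbb V,\ Z_{\mathbb V}$ | the subspace of $\mathbb H$ where both partial traces vanish; the projection of $Z$ onto it |
| standard Gaussian | independent $N(0,1)$ coordinates in a real orthonormal basis |
| w.h.p., $o_P$, $O_P$ | probability tending to one, and orders in probability, as $n\to\infty$ |

## 2 Learned Tubal Rank of Disordered Tensors

### 2.1 The Transform Learning Problem

Let $\mathcal X\in\mathbb F^{n\times n\times N}$ have frontal slices $X_1,\dots,X_N$. We call it *Gaussian* if its entries are independent centered real, or circular complex, Gaussians of variance one. Logarithms are natural.

**Definition 1.** For $N'\ge N$, let $\mathcal X'$ be $\mathcal X$ followed by $N'-N$ zero slices. The *learned tubal rank* is
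$$\operatorname{rank}_{N'}(\mathcal X)=\min_{U\in\mathbb F^{N'\times N'}\text{ unitary}}\ \max_k\ \operatorname{rank}\,[\mathcal X'\times_3U]_{:,:,k}.$$

The case $N'=N$ is the third-order learnable rank of [1], minimized over the transform. The case $N'>N$ amounts to a redundant isometric transform, as in the framelet t-SVD [16]. Such a transform preserves the Frobenius norm and can be inverted exactly.

### 2.2 Reduction to the Slice Covariance

Put $S=N^{-1}\sum_kX_kX_k^\dagger$. The following lemma is the ensemble classification of [6] in tensor notation.

**Lemma 1.** *Let $N'\ge N\ge n^2$. Matrices $L_1,\dots,L_{N'}$ are the slices of $\mathcal X'\times_3U$ for some unitary $U$ if and only if $\sum_kL_kL_k^\dagger=NS$. Such a $U$ can be computed from the $L_k$.*

*Proof.* Collect the two families as the columns of $\mathbf X$ and $\mathbf L$. Necessity follows from $\mathbf L=\mathbf XU^\top$. Conversely, polar decomposition gives $\mathbf X=(NS)^{1/2}Q$ and $\mathbf L=(NS)^{1/2}Q'$, where $Q,Q'$ have orthonormal rows. Complete them to unitaries $\hat Q,\hat Q'$, and take $U^\top=\hat Q^*\hat Q'$. ∎

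### 2.3 Square Transforms by Block Diagonal Dominance

For $1\le s\le n$, divide the columns of a slice into $m=\lceil n/s\rceil$ consecutive groups of size at most $s$. This divides an $n^2\times n^2$ matrix $Z$ into blocks $Z_{ab}$. Define the norm
$$\|Z\|_{(s)}=\max_a\sum_b\|Z_{ab}\|.$$

**Lemma 2.** *If $Z\in\mathbb H$ and $\|Z\|_{(s)}\le1$, one can compute a decomposition $I+Z=\sum_kL_kL_k^\dagger$ with at most $4n^3/s$ terms and $\operatorname{rank}L_k\le2s/\beta$.*

**Theorem 1.** *Let $N\ge n^2$.*

*(i) If $\|S-I\|_{(s)}\le1$ and $N\ge4n^3/s$, a square unitary transform of rank at most $2s/\beta$ can be computed deterministically in polynomial time.*

*(ii) If the slices are independent and centered, with identity covariance and sub-Gaussian norm at most $K$, then w.h.p. this gives rank at most $(2/\beta)\lceil C_Kn^3/N\rceil$.*

*(iii) If $\mathcal X$ has a density, then $\operatorname{rank}_N(\mathcal X)\ge n^3/(4N)$ almost surely.*

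All remaining proofs are in the Supplementary Material.

## 3 Learning Algorithm

Fix $\varepsilon\in(0,1)$, and set
$$r=\Big\lceil\frac{(1+\varepsilon)n^3}{12N}\Big\rceil,\qquad s=\Big\lfloor\frac{\beta r}2\Big\rfloor,\qquad T=\Big\lceil\frac{20}\varepsilon\Big\rceil,\qquad\rho=1-\frac1T.$$
For $H\in\mathbb H$, the *energy* of a nonzero slice $L$ is $\langle H,LL^\dagger\rangle/\|L\|_F^2$.

### 3.1 An Incremental Slice Sampler

The sampler builds $n\times r$ matrices $A_1,\dots,A_T$ whose columns together are orthonormal, and likewise $B_1,\dots,B_T$. At step $t$, call a pair $(A,B)$ of $n\times r$ matrices *admissible* if $A_j^*A=B_j^*B=0$ for all $j\le t$. On admissible pairs, define the real-linear map
$$\mathcal Q_t(A,B)=\sum_{\max(b,c,d)=t}(AB_b^\top+A_bB^\top)(A_cB_d^\top)^\dagger+\text{adjoint}.\tag{1}$$
The sum runs over $\Delta_t=t^3-(t-1)^3$ triples of positive integers.

> **Algorithm 1: Slice sampler.** Input: $H\in\mathbb H$.
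> 1. Draw $A_1,B_1$ independently and uniformly among $n\times r$ isometries.
> 2. For $t=1,\dots,T-1$, compute $(\Gamma_t,\Gamma_t')=(2r\Delta_t)^{-1/2}\mathcal Q_t^*(H)$. Let $A_{t+1},B_{t+1}$ be the isometric polar factors of $\Gamma_t,\Gamma_t'$.
> 3. Return $L=(\sum_tA_t)(\sum_tB_t)^\top/(T\sqrt r)$.

The output has rank $r$, with $\|L\|_F=1$ and $\|L\|^2=1/r$. Since $\Delta_t\ge3(t-\frac12)^2$,
$$\kappa:=\frac4{T^2}\sum_{t<T}\sqrt{\Delta_t}\ \ge\ \sqrt{12}\,\rho^2,\qquad\theta:=\frac{n^2}{\rho\kappa\sqrt{rnN}}\le\frac1{\rho^3\sqrt{1+\varepsilon}}\le\frac1{1+\varepsilon/6}.\tag{2}$$

### 3.2 From Sampled Slices to an Exact Transform

> **Algorithm 2: Transform learner.** Input: $\mathcal X$.
> 1. Form $G$ by keeping the eigenvectors of $S$ and replacing its ordered eigenvalues by those of an independent standard Gaussian element of $\mathbb H$.
> 2. For $j=1,\dots,M=\lceil n^3\log^3n/r\rceil$, draw a fresh standard Gaussian $G'\in\mathbb H$. Obtain $L_j$ by running Algorithm 1 on
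> $$H=\rho G_{\mathbb V}+\sqrt{1-\rho^2}\,G'_{\mathbb V}+(G'-G'_{\mathbb V}).$$
> 3. Define $Z$ by $S=\frac{\theta n^2}M\sum_jL_jL_j^\dagger+(1-\theta)(I+Z)$.
> 4. If $\|Z\|_{(s)}>1$, report failure. Otherwise decompose $I+Z$ by Lemma 2.
> 5. Apply Lemma 1 to the resulting decomposition of $NS$, adding zero terms if there are fewer than $N$.

**Computational Complexity.** We use exact arithmetic, with Gaussian sampling and the usual cubic-cost matrix factorizations as primitives. Steps 1 and 4 cost $O(n^6)$, each sample costs $O(T^4n^4)$, and Step 5 costs $O(N'^3)$. The total is polynomial in $n$, $N$ and $1/\varepsilon$.

**Performance Analysis.** The following theorem is our main result.

**Theorem 2.** *Let $\mathcal X$ be Gaussian with $N\ge n^2\log^{11}n$. If $\mathbb F=\mathbb R$, assume also $N=o(n^3)$. Then w.h.p. Algorithm 2 returns a unitary transform of size $N'=O(N\log^3n)$ under which every slice of the padded tensor has rank at most $\lceil(1+\varepsilon)n^3/(12N)\rceil$.*

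Steps 1–4 use only $S$. Taking $\mathbb F=\mathbb C$ and $r=1$ therefore gives the following.

**Corollary 1.** *Let $\mathcal X$ be complex Gaussian with $N\ge(1+\varepsilon)n^3/12$. Given $S$, one can w.h.p. write the random induced state $S/\operatorname{tr}S$ as a mixture of $O(n^3\log^3n)$ pure product states, in time polynomial in $n$.*

## 4 Optimality Results

Over $\mathbb C$, a *contraction query* to $G$ specifies three vectors and returns
$$(I\otimes y'^*)\,G\,(x\otimes y)\qquad\text{or}\qquad(x'^*\otimes I)\,G\,(x\otimes y).$$
Gradients and Hessian–vector products of the energy on rank-one slices take a bounded number of such queries. With $r=1$, Algorithm 1 reads its input through $O(T^4)$ of them.

**Theorem 3.** *Let $\mathcal X$ be Gaussian with $N/n^2\to\infty$, fix $\varepsilon\in(0,1)$, and measure energy with the matrix $G$ of Algorithm 2.*

*(i) W.h.p., $\operatorname{rank}_{N'}(\mathcal X)\ge(1-\varepsilon)\dfrac{n^3}{(8\log5)N}$ for all $N'\ge N$.*

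*(ii) Let $\mathbb F=\mathbb C$ and $N\le(1-\varepsilon)n^3/12$. W.h.p., every padded transform of rank one places at least a fraction $\varepsilon$ of the squared Frobenius norm in slices of energy above $(1+\varepsilon/4)\sqrt{12n}$.*

*(iii) Let $\mathbb F=\mathbb C$. Suppose a randomized procedure, with unlimited computation, sees only the answers to $o(n^{1/4})$ adaptive contraction queries to $G$ and outputs a rank-one slice. The energy of this slice is at most $(1+o_P(1))\sqrt{12n}$.*

Below $N=n^3/12$, such a procedure thus w.h.p. fails to find even one of the slices that (ii) requires. Table 2 compares the bounds. Note that $(8\log5)/12<1.073$.

**Table 2.** Rank in units of $n^3/N$, for Gaussian tensors with $n^2\log^{11}n\le N=o(n^3)$.

| Transform | Lower bound | Attained in polynomial time |
|---|---|---|
| square unitary | $1/4$ | $O(1)$ |
| zero-padded unitary | $(1-\varepsilon)/(8\log 5)$ | $(1+\varepsilon)/12$ |

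## 5 Conclusions

We have given a polynomial-time learner whose padded transform is nearly optimal for Gaussian tensors in the range of Table 2. In that range, a polylogarithmic amount of redundancy lowers the rank by an asymptotic factor of at least three, compared with every square unitary transform.

The missing entries of a Gaussian tensor cannot be predicted. Hence, once $N$ greatly exceeds $n^2$, a learned rank of order $n^3/N$ is no evidence that a tensor can be completed.

The sharp constant for square transforms remains open. We have proved optimality of $12$ only for complex rank one in the query model, and do not claim it for higher ranks or for all polynomial-time algorithms.

## Supplementary Material

### A Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* We may assume that every group has size $s$: extend $Z$ by zeros, and delete the added columns from the slices at the end.

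For each $a<b$, put $z=\|Z_{ab}\|$ and subtract from $I+Z$ the positive semidefinite matrix
$$\begin{pmatrix}zI&Z_{ab}\\Z_{ab}^*&zI\end{pmatrix}$$
supported on groups $a,b$. The remainder is block diagonal, with blocks $(1-\sum_{b\ne a}\|Z_{ab}\|)I+Z_{aa}\succeq0$. Each remainder block factors into $ns$ slices with at most $s$ nonzero columns. Each subtracted matrix factors into $2ns$ slices with at most $2s$ nonzero columns. There are at most $m^2ns\le4n^3/s$ terms.

Over $\mathbb C$, the SVD gives $Z_{ab}=z(U_1+U_2)/2$ with $U_1,U_2$ unitary. For a unitary $U=\sum_j\omega_jv_jv_j^*$,
$$\begin{pmatrix}I&U\\U^*&I\end{pmatrix}=\sum_j\binom{v_j}{\bar\omega_jv_j}\binom{v_j}{\bar\omega_jv_j}^{*}.$$
The two column groups of each such slice are proportional, so its rank is at most $s$. The number of terms is unchanged. ∎

*Proof of Theorem 1.* Part (i) follows from Lemmas 1 and 2.

For (ii), take $s=\lceil C_Kn^3/N\rceil$. If $s>n$, the identity transform suffices. Otherwise $N\ge C_Kns$. Apply the sub-Gaussian covariance estimate [17, Theorem 4.6.1] to each pair of groups. It gives $\|(S-I)_{ab}\|\le CK^2\sqrt{ns/N}$ except with probability $2e^{-ns}$. Thus w.h.p. $\|S-I\|_{(s)}\le2CK^2\sqrt{n^3/(sN)}$, and (i) applies when $C_K$ is large.

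Part (iii) is a parameter count, as in [18]. Sums of $N$ terms $LL^\dagger$ with $\operatorname{rank}L\le r$ form a semialgebraic set of dimension at most $2\beta rnN$. Since $N\ge n^2$, the matrix $S$ has a density on $\mathbb H$, and $\dim\mathbb H\ge\beta n^4/2$. ∎

### B Proof of Theorem 2

Constants may depend on $\varepsilon$. The hypotheses give $r=O(n/\log^{11}n)$ and $r/3\le s\le r$ for large $n$. In the real case they also give $r\to\infty$. Put
$$\nu=\sqrt{\frac2{\beta N}},\qquad\lambda=\frac{\rho\kappa}{n^2}\sqrt{\frac{2rn}\beta},\qquad\ell=n\sqrt{\frac ns}.$$
Then $\theta\lambda=\nu$ and $\nu\ell\le\lambda\ell=O(1)$.

We repeatedly use Gaussian conditioning. If a standard Gaussian vector is observed along adaptively chosen orthonormal directions, the answers are independent $N(0,1)$ variables. Given the observations, the remaining component is standard Gaussian on the orthogonal complement.

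#### B.1 Replacing the Covariance by a Gaussian Matrix

**Lemma 3.** *If $\mathcal X$ is Gaussian and $N/n^2\to\infty$, then $G$ is standard Gaussian in $\mathbb H$, and $S=I+\nu(G+E)$ with $\|E\|=o_P(n)$. Moreover,*
$$\|E\|_{(s)}=o_P(\ell),\qquad\|G\|_{(s)}=O_P(\ell),\qquad\mathbb E\|G-G_{\mathbb V}\|=O(1).$$
*In particular, $\|G-G_{\mathbb V}\|_{(s)}=O_P(m)=o_P(\ell)$.*

*Proof.* The eigenbasis of $S$ can be taken Haar distributed and independent of its eigenvalues. Hence $G$ is standard Gaussian, and the law of $E$ is unitarily invariant.

After division by $n\sqrt{\beta/2}$, the spectral distributions of both $(S-I)/\nu$ and $G$ converge in probability to the semicircle law. Their extreme eigenvalues converge to $\pm2$ [8, 19, 20]. The ordered eigenvalues therefore differ uniformly by $o_P(n)$. A variance computation shows that $\operatorname{tr}G$ and $\operatorname{tr}E$ are $O_P(n)$.

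Condition on the spectrum of $E$. For a fixed unit vector $w$, the quantity $w^*Ew$ is a $2\|E\|$-Lipschitz function of a uniform point on the sphere of $\mathbb F^{n^2}$. Its mean is $\operatorname{tr}E/n^2$. The unit sphere of each pair of groups has a $1/4$-net of size at most $9^{4ns}$. Lévy's inequality and a union bound show that w.h.p. every block of $E-(\operatorname{tr}E/n^2)I$ has norm at most $C\|E\|\sqrt{s/n}$. Thus
$$\|E\|_{(s)}\le|\operatorname{tr}E|/n^2+C\|E\|\ell/n.$$
The same argument applies to $G$. Finally,
$$G-G_{\mathbb V}=\tfrac1n(\operatorname{tr}_2G)\otimes I+\tfrac1nI\otimes\operatorname{tr}_1G-\tfrac1{n^2}(\operatorname{tr}G)I.$$
Each partial trace is an $n\times n$ Gaussian Wigner matrix with entry variance $O(n)$, so its expected norm is $O(n)$. ∎

#### B.2 The Energy of a Sample

Over $\mathbb R$, let $Z^{\rm pt}$ denote the transpose of $Z$ in its second tensor factor.

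**Lemma 4.** *Run Algorithm 1 on a standard Gaussian $H$, and put $P=LL^\dagger$. Then*
$$\mathbb E\langle H_{\mathbb V},P\rangle=(1+o(1))\,\kappa\sqrt{\beta rn/2}.$$
*Over $\mathbb R$, also $\mathbb E\langle H_{\mathbb V}^{\rm pt},P\rangle=O(\sqrt{n/r})$.*

*Proof.* View each outer product in (1) as a tensor with four slots. Each slot lies either in the column space of one $A_j$ or $B_j$, which we call level $j$, or in the complement of levels $1,\dots,t$. Distinct terms are orthogonal in some slot, so
$$\|\mathcal Q_t(A,B)\|_F^2=2r\Delta_t(\|A\|_F^2+\|B\|_F^2).$$
For $t'<t$, a term of $\mathcal Q_{t'}$ has three slots in levels at most $t'$. A term of $\mathcal Q_t$ has at least two slots orthogonal to those levels. Hence the ranges of the $\mathcal Q_t$ are mutually orthogonal.

By Gaussian conditioning, $(\Gamma_t,\Gamma_t')$ is a standard Gaussian admissible pair given the past. Given the whole run, the conditional mean of $H$ is
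$$\sum_{t<T}(2r\Delta_t)^{-1/2}\mathcal Q_t(\Gamma_t,\Gamma_t').\tag{3}$$
We have $\langle A_cB_d^\top,L\rangle=\sqrt r/T$ and $\langle\Gamma_tB_b^\top,L\rangle=\|\Gamma_t\|_*/(T\sqrt r)$, and similarly for $\Gamma'_t$. Therefore
$$\mathbb E\langle H,P\rangle=\frac1{T^2}\sum_{t<T}\sqrt{2\Delta_t/r}\ \mathbb E\big(\|\Gamma_t\|_*+\|\Gamma_t'\|_*\big).$$
Since $r=o(n)$, each expected nuclear norm is $(1+o(1))r\sqrt{\beta n}$. Replacing $H$ by $H_{\mathbb V}$ changes the result by $O(1)$.

For real slices $J,K$,
$$|\langle(JK^\dagger)^{\rm pt},P\rangle|=|\operatorname{tr}(JL^\top KL^\top)|\le\|J\|_F\|K\|_F/r.$$
Applying this to each term of (3) proves the second claim, because $H-H_{\mathbb V}$ is fixed by the partial transpose. ∎

#### B.3 The Mean of a Sample

Lemma 4 gives a single averaged correlation. The next proposition identifies the whole conditional mean, using the fact that the sampler reads only $O(rn)$ linear functionals.

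**Proposition 1.** *The matrix $R=\mathbb E[L_1L_1^\dagger\mid G]$ satisfies $\|n^2R-I-\lambda G\|_{(s)}=o_P(1)$.*

*Proof.* Let $f(H_{\mathbb V})=\mathbb E[P\mid H_{\mathbb V}]$, and let $f=\sum_kf_k$ be its Hermite expansion on $\mathbb V$. We use standard facts about Wick products [21]. Mehler's formula gives
$$R=\sum_{k\ge0}\rho^kf_k(G_{\mathbb V}).$$
The joint law of $(H_{\mathbb V},P)$ is invariant under conjugation by $u\otimes u'$, for all unitary $u,u'$.

*Step 1: Degrees zero and one.* Invariance gives $f_0=I/n^2$.

Over $\mathbb C$, the space $\mathbb V$ is absolutely irreducible and occurs once in $\mathbb H$. By Schur's lemma, $f_1$ is multiplication by $\mathbb E\langle H_{\mathbb V},P\rangle/\dim\mathbb V$.

Over $\mathbb R$, the same reasoning applies to each of the two eigenspaces $\mathbb V_\pm$ of the partial transpose. Both have dimension $(1+o(1))n^4/4$, and the multipliers are
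$$\frac{\mathbb E\langle H_{\mathbb V}\pm H_{\mathbb V}^{\rm pt},P\rangle}{2\dim\mathbb V_\pm}.$$

By Lemma 4, and since $r\to\infty$ in the real case, every multiplier is $(1+o(1))\lambda/(\rho n^2)$. Also $G_{\mathbb V}^{\rm pt}$ has the law of $G_{\mathbb V}$. Lemma 3 now gives
$$\|\rho n^2f_1(G_{\mathbb V})-\lambda G\|_{(s)}=o_P(1).$$

*Step 2: High degrees.* Put $k_0=\lceil4\log n/\log(1/\rho)\rceil$. Since $\|f\|_F\le1$ and $\|\cdot\|_{(s)}\le n\|\cdot\|_F$, the degrees above $k_0$ contribute to $n^2R$ a term of expected norm at most $n^3\rho^{k_0}=o(1)$. From now on, let $2\le k\le k_0$.

*Step 3: The Hermite coefficient.* The Wick power of $g\in\mathbb V$ is ${:}g^{\otimes k}{:}=\mathbb E_{g'}(g+ig')^{\otimes k}$, where $g'$ is standard Gaussian in $\mathbb V$. The matrix $k!f_k(g)$ is the contraction of ${:}g^{\otimes k}{:}$ with the last $k$ factors of
$$\mathcal T_k=\mathbb E\big[P\otimes{:}H_{\mathbb V}^{\otimes k}{:}\big].$$

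Given $H-H_{\mathbb V}$, $A_1$ and $B_1$, the sampler reads at most $q=4Trn$ adaptive linear functionals of $H_{\mathbb V}$. Let $\Pi$ be the projection onto their span in $\mathbb V$, and put $v=\Pi(H_{\mathbb V}+ig')$. Given the run and $v$, the vector $(I-\Pi)(H_{\mathbb V}+ig')$ is a circularly symmetric Gaussian. Its positive tensor powers have mean zero. Hence
$$\mathcal T_k=\mathbb E[P\otimes v^{\otimes k}],\qquad\mathbb E\|v\|_F^k\le(2q+2k)^{k/2}\le(Crn)^{k/2}.\tag{4}$$
The moment bound holds because $\|v\|_F^2$ is stochastically dominated by $\chi^2_{2q}$.

*Step 4: Expansion in diagrams.* The tensor $\mathcal T_k$ has $2k+2$ indices in each of the two modes. A *diagram* $D$ is a product of Kronecker deltas given by one perfect matching of the indices in each mode. Over $\mathbb C$, row indices must be matched with column indices. By the first fundamental theorem for the orthogonal and unitary groups [22], diagrams span the invariant tensors. So $\mathcal T_k=\sum_Dc_DD$, with at most $((2k+1)!!)^2$ terms.

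The Gram matrix of the diagrams has nonnegative entries and diagonal $n^{2k+2}$. Its row sums equal $\prod_{j=0}^k(n+2j/\beta)^2$, which is at most $\frac32n^{2k+2}$ for large $n$. By diagonal dominance,
$$\max_D|c_D|\le2n^{-2k-2}\max_D|\langle D,\mathcal T_k\rangle|.$$

If $D$ matches two indices of the same copy of $v$, its contraction with $P\otimes v^{\otimes k}$ is zero, since the partial traces of $v$ vanish. Otherwise, first take any partial traces of $P$ that $D$ prescribes. The result has Frobenius norm at most one. The remaining contraction has no loops, so Cauchy–Schwarz bounds it by $\|v\|_F^k$. Thus (4) gives
$$|c_D|\le2n^{-2k-2}(Crn)^{k/2}.\tag{5}$$

*Step 5: The norm of one diagram.* Let $Y_D(\cdot)$ be the $n^2\times n^2$ matrix obtained by contracting the last $k$ factors of $D$ with the argument. Take independent standard Gaussian $W_1,\dots,W_k\in\mathbb F^{n^2\times n^2}$. Let $g$ be the projection of $k^{-1/2}\sum_jW_j$ onto $\mathbb V$. Then $g$ is standard Gaussian in $\mathbb V$, and
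$$\mathbb E[W_1\otimes\dots\otimes W_k\mid g]=k^{-k/2}\,{:}g^{\otimes k}{:}.$$
With $Y=Y_D(W_1\otimes\dots\otimes W_k)$, Jensen's inequality gives
$$\mathbb E\|Y_D({:}g^{\otimes k}{:})\|_{(s)}\le k^{k/2}\,\mathbb E\|Y\|_{(s)}.\tag{6}$$

The noncommutative Khintchine inequality states that, for independent standard Gaussians $g_i$ and even $p$,
$$\mathbb E\Big\|\sum_ig_iC_i\Big\|_{S_p}^p\le(C\sqrt p)^p\Big(\|[C_1,C_2,\dots]\|_{S_p}^p+\|[C_1^*,C_2^*,\dots]\|_{S_p}^p\Big),$$
where $S_p$ is the Schatten norm. As in [23], we apply it successively to $W_1,\dots,W_k$, with $p=2\lceil k\log n\rceil$. This yields
$$(\mathbb E\|Y_{ab}\|^p)^{1/p}\le(C\sqrt{k\log n})^k\max_F\|F\|.$$
Here $F$ ranges over the $2^k$ flattenings of the coefficient tensor of $Y_{ab}$. In each flattening, the output indices keep their sides, and all four indices of each $W_j$ go to one side. We used $\operatorname{rank}F\le n^{4k+2}$ to pass to operator norms.

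Each $F$ is a tensor product over the edges of $D$. An edge with ends on opposite sides has norm one. Any other edge has norm equal to the square root of the size of its index range.

In each mode, following edges through the $W_j$ gives a path from the output row index to the output column index. So at least one of the $k+1$ edges of each mode has ends on opposite sides. The first mode therefore contributes at most $n^{k/2}$. For the second mode there are two cases.

- The two output indices are not matched together. Then two edges have range at most $s$, and this mode contributes at most $\sqrt s\,n^{(k-1)/2}$. Thus $\|F\|\le n^k\sqrt{s/n}$, and each block row has $m\le2n/s$ blocks.
- They are matched together. Then $\|F\|\le n^k$, and only diagonal blocks are nonzero.

Taking a maximum over blocks costs a factor $m^{2/p}=O(1)$. In both cases,
$$\mathbb E\|Y\|_{(s)}\le(C\sqrt{k\log n})^k\,n^k\sqrt{n/s}.\tag{7}$$

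*Step 6: Summation.* Combine (5)–(7) with $((2k+1)!!)^2/k!\le(Ck)^k$ to obtain
$$\mathbb E\|n^2f_k\|_{(s)}\le\Big(Ck^2\sqrt{\frac{r\log n}n}\Big)^k\sqrt{\frac ns}.$$
The sum over $2\le k\le k_0$ is $O(\sqrt{r/n}\,\log^5n)=o(1)$. ∎

#### B.4 Sampling and Exact Correction

The unconditional law of a sample $L$ is invariant under right multiplication by unitaries. Each squared column norm is therefore distributed as a convex combination of squared coordinates of a uniform unit vector. So the event $\mathcal E$ that all squared column norms are at most $100\log n/n$ has probability at least $1-n^{-20}$. W.h.p. all $M$ samples satisfy $\mathcal E$. Truncating to $\mathcal E$ changes $n^2R$ by $o_P(1)$ in $\|\cdot\|_{(s)}$.

Condition on $G$, and write $L_{(a)}$ for the part of $L$ in group $a$. The matrix $L_{(a)}L_{(b)}^\dagger1_{\mathcal E}$ has norm at most $u=100s\log n/n$. Its left and right second moments have norm at most $u\max_c\|R_{cc}\|$. This is $O_P(u/n^2)$ by Proposition 1 and Lemma 3.

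The matrix Bernstein inequality [24] and a union bound show that every block of the sampling error has norm
$$O_P\Big(\sqrt{\frac{u\log n}{n^2M}}+\frac{u\log n}M\Big),$$
uniformly over the blocks. Consequently,
$$\Big\|\frac{n^2}M\sum_jL_jL_j^\dagger-n^2R\Big\|_{(s)}=O_P\Big(\log n\sqrt{\frac{n^3}{sM}}+\frac{n^2\log^2n}M\Big)+o_P(1)=o_P(1).$$

Together with Lemma 3, Proposition 1 and $\theta\lambda=\nu$, this gives, in the norm $\|\cdot\|_{(s)}$,
$$S-\frac{\theta n^2}M\sum_jL_jL_j^\dagger=I+\nu G-\theta(I+\lambda G)+o_P(1)=(1-\theta)I+o_P(1).$$
By (2), $1-\theta$ is bounded away from zero. Hence Step 4 succeeds w.h.p., and its slices have rank at most $2s/\beta\le r$.

There are at most $M+4n^3/s=O(n^3\log^3n/r)$ terms, and $n^3/r\le12N$. Lemma 1 completes the proofs of Theorem 2 and Corollary 1. ∎

### C Proof of Theorem 3

#### C.1 The Largest Energy

Let $h_r$ be the largest energy of a slice of rank at most $r$. The next proof uses the exponential form of Gaussian comparison, which Stojnic [25] applied to multipartite spin glasses.

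**Lemma 5.** *Uniformly in $1\le r\le n$, we have $h_r\le(1+o_P(1))\,2\sqrt{\beta rn\log5}$.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of a standard Gaussian $W\in\mathbb F^{n\times n}$. We first show that
$$\mathbb E\exp\Big(\tfrac13\sum_{i\le r}\sigma_i^2\Big)\le(C5^{\beta n})^r.\tag{8}$$

Take $r=1$ and $\mathbb F=\mathbb R$. Let $g_0\in\mathbb R$ and $g=(g_1,g_2)\in\mathbb R^{2n}$ be independent standard Gaussians. Slepian's inequality compares $x^\top Wy+g_0$ with $\langle g_1,x\rangle+\langle g_2,y\rangle$ on pairs of unit vectors. It gives
$$\mathbb Ee^{t\sigma_1}\le e^{-t^2/2}\,\mathbb Ee^{\sqrt2t\|g\|}\qquad(t\ge0).$$
Multiply by $e^{-3t^2/4}$ and integrate over $t\ge0$. The result is $\mathbb Ee^{\sigma_1^2/3}\le C\,\mathbb Ee^{2\|g\|^2/5}=C5^n$.

In the bidiagonal models of [26], the complex matrix of size $n$ can be coupled entrywise below a corner of the real matrix of size $2n$. This gives (8) for $r=1$ over $\mathbb C$.

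For general $r$, the ordered values $x_i=\sigma_i^2$ have density proportional to
$$\prod_ix_i^{\beta/2-1}e^{-x_i/2}\prod_{i<j}(x_i-x_j)^\beta.$$
This density is log-supermodular on the ordered cone. Given $x_1,\dots,x_{j-1}$, the remaining values have the density for size $n-j+1$, multiplied by a decreasing function. By the FKG inequality [27], the conditional law of $x_j$ is dominated by the top value for that size, and hence by the law of $\sigma_1^2$. Successive conditioning proves (8).

Now consider unit slices of rank at most $r$. The process $\langle G,LL^\dagger\rangle+g_0$ has covariance $|\langle L,L'\rangle|^2+1$. This is at least $2\operatorname{Re}\langle L,L'\rangle$, the covariance of $\sqrt2\operatorname{Re}\langle W,L\rangle$, and the variances agree. By the inequalities of Jensen and Slepian,
$$t\,\mathbb Eh_r+\frac{t^2}2\le\log\mathbb E\exp\Big(t\Big(2\sum_{i\le r}\sigma_i^2\Big)^{1/2}\Big)\le\frac{3t^2}2+r\log(C5^{\beta n}).$$
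Optimize over $t>0$. Gaussian concentration finishes the proof, since $h_r$ is $1$-Lipschitz in $G$. ∎

#### C.2 Parts (i) and (ii)

Part (i) is trivial if $N>n^3$, so assume $N\le n^3$. By Lemmas 1 and 3, the average energy of the slices of any padded transform, weighted by squared norm, is
$$\frac{\langle G,S\rangle}{\operatorname{tr}S}=\frac{\operatorname{tr}G+\nu\|G\|_F^2+\nu\langle G,E\rangle}{\operatorname{tr}S}=(1+o_P(1))\,n^2\sqrt{\frac\beta{2N}}.\tag{9}$$
For a transform of rank at most $r$, this cannot exceed $h_r$. Apply Lemma 5 with $r$ the largest integer below the claimed bound, if that integer is positive. This proves (i).

For (ii), measure energy in units of $\sqrt{12n}$. W.h.p. the average (9) is at least $1+\varepsilon/2$, while $h_1\le1.04$. If the slices above $1+\varepsilon/4$ had total weight less than $\varepsilon$, the average would be at most $1+\varepsilon/4+0.04\varepsilon$. This is a contradiction. ∎

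#### C.3 Part (iii)

We orthogonalize the queries, as in other lower bounds for first-order methods [28]. Maintain orthonormal lists $(e_a)$ and $(f_b)$ in the two modes. For each vector used in a query or in the output $xy^\top$, append its normalized new component, if it has one. Do this one vector per step, for a total of $J=o(n^{1/4})$ steps. After each step, reveal all contractions of $G$ with three listed vectors. This answers every query.

When a triple $(f_b,e_c,f_d)$ first becomes available, let $\gamma_{bcd}$ be the component of $(I\otimes f_b^*)G(e_c\otimes f_d)$ orthogonal to the current list $(e_a)$. Its coordinates have at most two slots in the previous lists, so they have not yet been revealed. Given the past, the new $\gamma_{bcd}$ are thus independent complex Gaussian vectors with identity covariance on that orthogonal complement.

Let $V$ have these vectors as columns. Filling in the removed components with fresh Gaussians gives a Gaussian matrix with $n$ rows and at most $J^3$ columns. The change has Frobenius norm $O_P(J^2)$. Hence $\|V\|\le(1+o_P(1))\sqrt n$. Define $V'$ in the same way for the second mode.

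Take $x,y$ to be unit vectors, and expand their energy in the entries $(e_a\otimes f_b)^*G(e_c\otimes f_d)$. Classify each entry by its most recently listed vector.

- If that vector occurs twice, the entry was unrevealed before the vector was listed, and has second moment one. All such entries contribute $O_P(J^2)=o_P(\sqrt n)$ by Cauchy–Schwarz.
- If it occurs only as $e_a$, the entry equals $e_a^*\gamma_{bcd}$. Moreover, $e_a^*\gamma_{bcd}=0$ whenever $e_a$ is not later than the whole triple. The other three slots are symmetric.

The energy therefore equals
$$2\operatorname{Re}(x^*Vw)+2\operatorname{Re}(y^*V'w')+o_P(\sqrt n),\tag{10}$$
where $w_{bcd}=\bar y_bx_cy_d$ and $w'_{acd}=\bar x_ax_cy_d$.

Let $\xi_j,\zeta_j$ be the squared norms of the projections of $x,y$ onto the lists after step $j$. Write $d\xi_j,d\zeta_j$ for their increments. Only one of them changes at each step, so
$$I_1=\sum_j\zeta_j\,d\xi_j\quad\text{and}\quad I_2=\sum_j\xi_j\,d\zeta_j\quad\text{satisfy}\quad I_1+I_2=1.$$

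Put $\eta=V^*x/\|V\|$. Let $\eta_j,w_j$ be the parts of $\eta,w$ indexed by the triples that appear at step $j$. Columns of $V$ from step $j$ onward are orthogonal to the first-mode list at step $j$. Hence
$$\sum_{i\ge j}\|\eta_i\|^2\le1-\xi_j,\qquad\|w_j\|^2=\xi_j\zeta_j^2-\xi_{j-1}\zeta_{j-1}^2\le\zeta_j(\zeta_j\,d\xi_j+2\xi_j\,d\zeta_j).$$
Summation by parts gives $\sum_j\zeta_j\|\eta_j\|^2\le\sum_j(1-\xi_j)\,d\zeta_j=I_1$. By the arithmetic–geometric mean inequality,
$$\frac{|x^*Vw|}{\|V\|}\le\sum_{j:\,\zeta_j>0}\Big(\frac{\sqrt3}2\zeta_j\|\eta_j\|^2+\frac{\|w_j\|^2}{2\sqrt3\,\zeta_j}\Big)\le\frac{\sqrt3}2I_1+\frac{I_1+2I_2}{2\sqrt3}.$$
The bound for $V'$ has $I_1$ and $I_2$ exchanged, and the two bounds add up to $\sqrt3$. Thus (10) is at most $(2\sqrt3+o_P(1))\sqrt n$. ∎
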